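# Which Mechanisms Are Truthful by Lifting? Discrete Barriers and Optimal Payment Noise for Bounded Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

A relational type system can certify that a randomized mechanism is truthful by *lifting* the order on utilities to distributions. The honest run is coupled with a dishonest run so that the honest agent always does at least as well. The system HOARe² of Barthe et al. supports this argument, and its authors propose verifying mechanisms that are only truthful in expectation. We ask how many of those mechanisms lifting can reach, if their payments may be redesigned.

The answer depends on whether distributions are discrete, as they are in the semantics of HOARe². If they are, and valuations fill a box, lifting forces outcomes to be *substitutes*. Some mechanisms that are truthful in expectation then stay at total variation distance nearly 1, at some bid, from each discrete mechanism with a lifting proof. For finite menus and unrestricted valuations, we characterize the mechanisms with lifting proofs, up to ties, as the greedy algorithms of polymatroids.

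Continuous payments remove the barrier. Every mechanism that is truthful in expectation, with finitely many outcomes and with values and payments in $[0,1]$, can be made exactly truthful by lifting while changing its outcome distribution by at most $\eta$. The transformation is black-box and calls the mechanism at most once on average. Its payments flow in both directions and have expected magnitude $O(D/\eta)$, where $D$ is the total number of private parameters. For $\eta\le 1/8$, we prove that this order is optimal in the worst case.

## 1. Introduction

To convince a bidder that lying is pointless, it helps to compare two executions of the mechanism side by side. The comparison is simplest for *universally truthful* mechanisms, where honesty wins whenever both executions use the same coins. Many mechanisms offer less. They are *truthful in expectation*: a lie can win on some coins, but not on average.

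The relational refinement types of HOARe² [1] express a guarantee between these two. For an agent with true valuation $v$, the program computing her utility may have the type

$$\{b :: V \mid b_\triangleleft = v\}\;\to\;\mathfrak M_{0,0}\big[\{u :: \mathbb R \mid u_\triangleleft \ge u_\triangleright\}\big]. \tag{1}$$

The left run is honest and the right run is arbitrary. The monad asks for *some* coupling under which the left utility is at least the right one, and this coupling may depend on both $v$ and the lie. We call such mechanisms *truthful by lifting*. The random sampling auction verified in [1] is an example, and the mediator verified there uses an approximate form of the same type.

Barthe et al. suggest moving on to mechanisms that are merely truthful in expectation, such as those of Dobzinski and Dughmi [5]. This raises a question about type (1) itself. *Can every mechanism that is truthful in expectation be brought into this type, by changing its payments and slightly changing its outcomes? At what cost?*

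Type (1) amounts to truthfulness in first-order stochastic dominance, where partial answers are known. Payments alone suffice for binary single-parameter domains [12], and for strictly truthful mechanisms on finite type spaces [17]. A construction for packing problems loses a logarithmic factor in welfare [12]. We treat general multi-parameter domains with real-valued bids.

**Contributions.** The set of outcomes is finite throughout.

- We show that when valuations fill a box, a *discrete* mechanism that is truthful by lifting treats outcomes as substitutes. Some mechanisms therefore cannot be approximated by discrete inhabitants of (1), even with error close to 1. For finite menus and unrestricted valuations, we give an exact characterization away from ties (§4).

- We give a black-box transformation from truthfulness in expectation to truthfulness by lifting, for values and payments in $[0,1]$. It changes the outcome with probability at most $\eta$ and uses continuous payments of expected magnitude $O(D/\eta)$. For packing problems whose valuations are closed under a quadratic rescaling, magnitude $O(1/\eta)$ suffices to keep a $1-\eta$ fraction of any welfare guarantee (§5).

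- We prove a matching $\Omega(D/\eta)$ lower bound for approximating the outcome distribution, for every number of agents and $\eta\le1/8$. It applies to all mechanisms, black-box or not (§6).

Our transformations use unbounded payments of either sign, and they preserve individual rationality only in expectation. Earlier work is compared in §7, and §8 lists open problems.

## 2. Truthfulness by lifting, informally

Consider one agent, three outcomes and no payments. The mechanism gives her whichever she prefers of a safe outcome and a fair lottery:

```
let choose b =
  if b(0) >= (b(1) + b(2)) / 2 then munit 0
  else uniform [1; 2]
```

This is truthful in expectation. It is not truthful by lifting: an agent with values $(0.5,\,0,\,0.9)$ gets $0.5$ by being honest, while a lie gives her a chance of $0.9$.

To see what payments could do, let the agent raise her bid for outcome 2. We will show that probability can then move between outcomes 0 and 1 only if it moves between events that give her *exactly equal utility*. With discrete payments, such an equality is a coincidence, and a small change in her value for outcome 1 destroys it. So raising the bid for outcome 2 cannot help outcome 1. Yet `choose` does exactly this when it switches to the lottery.

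With continuous payments, every utility level can be available at every outcome, and the obstruction disappears. Our construction first insures the agent, so that her honest utility does not depend on the outcome. A lie of size $\rho$ then gives her a gamble with variance at most $\rho^2$ and no gain in the mean. After we add noise of scale $\lambda$, this gamble is worth only $O(\rho^2/\lambda)$ to her, whichever utility threshold she hopes to exceed. Finally, we occasionally test her bid against a random price, which costs a liar about $\eta\rho^2/D$. The two effects balance when $\lambda$ is of order $D/\eta$.

## 3. The Setting

There are $n$ agents and a finite set $O$ of outcomes. Agent $i$ has a valuation in $V_i\subseteq\mathbb R^O$. A *mechanism* $M$ maps each profile of bids to a distribution over an outcome and $n$ integrable payments. It is *discrete* if each of these distributions has countable support. We write $\mathbf 1_o$ and $\mathbf 1_B$ for indicator vectors in $\mathbb R^O$.

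We usually fix one agent and the bids of the others, and omit them from the notation. Let $(\omega,P)\sim M(b)$ be the outcome and her payment when she bids $b$. Define

$$u(v,b)=v(\omega)-P,\qquad x_o(b)=\Pr[\omega=o],\qquad W(b)=\mathbf E\,u(b,b).$$

**Definition 3.1.** A mechanism is *truthful in expectation* if $\mathbf E\,u(v,v)\ge\mathbf E\,u(v,b)$. It is *truthful by lifting* if

$$\Pr[u(v,v)>t]\ \ge\ \Pr[u(v,b)>t]\qquad\text{for all }t\in\mathbb R.$$

Both conditions range over all agents, all bids of the others, and all $v,b$ in the agent's domain.

The second condition holds exactly when the two utilities have a coupling with $u(v,v)\ge u(v,b)$, since we can couple them by quantiles. It implies $\mathbf E\,\phi(u(v,v))\ge\mathbf E\,\phi(u(v,b))$ for every nondecreasing Lipschitz $\phi$.

At indices $(0,0)$, the lifting of [1] asks precisely for a coupling supported on the given relation. So a discrete mechanism is truthful by lifting if and only if its utility programs lie in the interpretation of (1). By soundness of HOARe², our negative results apply to every derivation of (1). Our positive results are semantic, and we do not claim that the existing type-checker finds them.

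## 4. Discrete Mechanisms

In this section we fix one agent. Her domain $V$ is a *box*, that is, a product of intervals.

### 4.1 Lifting forces substitutes

For an outcome $o$ and a bid $b$, define two measures on $\mathbb R$:

$$\mu_o^b(A)=\Pr[\omega=o,\ P\in A],\qquad \nu_o^b(A)=\Pr[\omega\ne o,\ u(b,b)\in A].$$

The first records the price of $o$. The second records the utility obtained from all other outcomes.

**Lemma 4.1.** *Let $M$ be truthful by lifting on a box $V$. Suppose $b$ and $v=b+h\mathbf 1_o$ lie in $V$, with $h\ge0$. Then for all real $p$ and $t$,*

$$\mu_o^v\{p\}\ge\mu_o^b\{p\}\qquad\text{and}\qquad\nu_o^v\{t\}\le\nu_o^b\{t\}.$$

*Proof.* Assume $h>0$. Put $A(z)=(\mu_o^v-\mu_o^b)(-\infty,z)$ and $B(t)=(\nu_o^v-\nu_o^b)(t,\infty)$. Since $v$ and $b$ agree outside $o$, truthfulness for the true valuations $v$ and $b$ reads, respectively,

$$A(v(o)-t)+B(t)\ge0,\qquad A(v(o)-h-t)+B(t)\le0 .$$

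Subtracting gives $A(z)\ge A(z-h)$ for every $z$. Comparing the first inequality at $t+h$ with the second at $t$ gives $B(t+h)\ge B(t)$. Hence, for all $p$ and $t$,

$$\mu_o^v[p,p+h)\ge\mu_o^b[p,p+h),\qquad \nu_o^v(t-h,t]\le\nu_o^b(t-h,t].$$

Now divide the segment from $b$ to $v$ into $N$ equal steps and apply this to each step. Chaining gives the same inequalities between $v$ and $b$ for intervals of length $h/N$. Let $N\to\infty$. ∎

**Theorem 4.1 (Substitutes).** *Let $M$ be truthful by lifting on a box $V$. Suppose $v,v'\in V$ satisfy $v'(o)>v(o)$, and $v'(o')\le v(o')$ for all $o'\ne o$. Then for every price $p$,*

$$\Pr[M(v')=(o,p)]\ \ge\ \Pr[M(v)=(o,p)].$$

*In particular, if $M$ is discrete then $x_o(v')\ge x_o(v)$.*

*Proof.* If $|O|=1$, this is Lemma 4.1. Otherwise, pass from $v$ to $v'$ by lowering one coordinate at a time, raising coordinate $o$ by a positive amount at each step. It suffices to treat one step. It goes from a bid $w$ to $w'+\varepsilon\mathbf 1_o$, where $w'=w-h\mathbf 1_{o'}$, $h\ge0$ and $\varepsilon>0$.

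The measure $\nu_o^{w'}$ has at most countably many atoms. So we can choose $s\in[0,\varepsilon]$ such that $t=w(o)+s-p$ is not one of them. Put $a=w+s\mathbf 1_o$ and $a'=w'+s\mathbf 1_o$. Lemma 4.1 gives $\nu_o^{a'}\{t\}=0$, and

$$\mu_o^{w}\{p\}\ \le\ \mu_o^{a}\{p\}\ \le\ \nu_{o'}^{a}\{t\}\ \le\ \nu_{o'}^{a'}\{t\}\ \le\ \mu_o^{a'}\{p\}+\nu_o^{a'}\{t\}\ \le\ \mu_o^{w'+\varepsilon\mathbf 1_o}\{p\}.$$

The first, third and last inequalities use Lemma 4.1. The second holds because $(o,p)$ gives utility $t$ under $a$, and $o\ne o'$. The fourth splits according to whether the outcome is $o$.

For a discrete mechanism, sum over $p$. ∎

The function `choose` returns outcome 1 with probability $1/2$ at $(\frac12,\frac14,1)$ and with probability $0$ at $(\frac12,\frac12,0)$. Any discrete mechanism that is truthful by lifting on $[0,1]^3$ is therefore at total variation distance at least $1/4$ from it at one of these bids.

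### 4.2 Approximation can fail completely

With more outcomes, the distance approaches 1. Partition $O$ into $m$ blocks $B_1,\dots,B_m$, each of size $24m$. The mechanism `bestblock` selects a block with the highest average bid, returns a uniform member of it, and charges nothing. It is truthful in expectation.

**Corollary 4.1.** *Let $M$ be discrete and truthful by lifting on $[0,1]^O$. At some bid, the outcome distributions of $M$ and `bestblock` have total variation distance at least $1-10/m$.*

*Proof.* Choose $N\ge2$ with $2^{N-1}\ge|O|$. Identify a vector $z\in\{0,\dots,N+2\}^O$ with the bid $z/(N+2)$. Draw the coordinates of $z$ independently from $\{0,\dots,N\}$, with $\Pr[z(o)=l]$ proportional to $2^{-l}$.

For $o\in B_j$, Theorem 4.1 gives $x_o(z+\mathbf 1_{B_j})\le x_o(z+2\cdot\mathbf 1_o)$. Each value $l\le N-2$ is four times as likely as $l+2$, so

$$\mathbf E\,x_o(z+2\cdot\mathbf 1_o)\ \le\ 4\,\mathbf E\,x_o(z)+\Pr[z(o)\ge N-1]\ \le\ 4\,\mathbf E\,x_o(z)+2^{1-N}.$$

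The right-hand sides sum to at most 5 over all $o$. So for some $j$, the probability that $M(z+\mathbf 1_{B_j})$ has its outcome in $B_j$ is at most $5/m$, on average over $z$.

Each coordinate of $z$ has second moment at most 3. By Chebyshev's inequality, a given block average deviates from its mean by $1/2$ or more with probability at most $12/(24m)$. With probability at least $1/2$ no block does so, and then `bestblock` selects $B_j$ on the bid $z+\mathbf 1_{B_j}$. For some $z$ in this event, $M$ gives $B_j$ probability at most $10/m$. ∎

### 4.3 Finite menus and polymatroids

A deterministic truthful mechanism lets the agent pick her favorite entry from a price list. Lifting has a similar description.

A *menu* is a finite nonempty set $Q\subset O\times\mathbb R$. A *rank function* is a monotone submodular $f:2^Q\to[0,1]$ with $f(\emptyset)=0$ and $f(Q)=1$. On bid $b$, the mechanism $\mathsf{greedy}_f$ sorts the entries $(o,p)$ by decreasing $b(o)-p$, breaking ties in a fixed order. It returns entry $e$ with probability $f(S\cup\{e\})-f(S)$, where $S$ is the set of entries before $e$.

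**Theorem 4.2 (Finite menus).** *Let $V=\mathbb R^O$. Every $\mathsf{greedy}_f$ is truthful by lifting. Conversely, if $M$ is truthful by lifting and its outputs lie in a menu $Q$, then there is a rank function $f$ such that $M$ agrees with $\mathsf{greedy}_f$ on every bid without ties.*

*Proof.* By Edmonds' theorem [8], the greedy vector of any ordering gives each set $S$ mass at most $f(S)$, with equality on prefixes of the ordering. The entries with $v(o)-p>t$ form a prefix under the honest bid $v$. This proves the first claim.

For the converse, call $S\subseteq Q$ *closed* if, with each entry, it contains all cheaper entries for the same outcome. Write $\bar S$ for the closure of $S$, and put

$$f(S)=\sup_b\Pr[M(b)\in\bar S].$$

This function is monotone, with $f(\emptyset)=0$ and $f(Q)=1$. If $v$ has no ties, each of its prefixes $S$ is closed and consists of the entries with utility above some threshold. Truthfulness then gives $\Pr[M(v)\in S]=f(S)$, so $M(v)$ is the greedy vector.

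It remains to prove submodularity. Let $S\subseteq T$ be closed, and let $e=(o,p)\notin T$ be such that $S\cup\{e\}$ is closed. Set $v(o)=v'(o)=p$. For each $o'\ne o$, choose $v'(o')<v(o')$ as follows. The value $v(o')$ lies strictly above the prices of $o'$ in $T$ and strictly below its other prices, and $v'(o')$ does the same for $S$.

After a small perturbation, both bids are free of ties and $v'(o)>v(o)$. The entries before $e$ are $T$ under $v$ and $S$ under $v'$. Theorem 4.1 gives

$$f(T\cup\{e\})-f(T)\le f(S\cup\{e\})-f(S).$$

For closed $A$ and $B$, add the entries of $A\setminus B$ to both $A\cap B$ and $B$, in order of increasing price. Summing the resulting inequalities gives $f(A\cup B)+f(A\cap B)\le f(A)+f(B)$. This extends to all sets, because $\overline{A\cup B}=\bar A\cup\bar B$ and $\overline{A\cap B}\subseteq\bar A\cap\bar B$. ∎

A random price list $R\subseteq Q$ corresponds to the coverage function $f(S)=\Pr[R\cap S\ne\emptyset]$. So on finite menus, passing from random price lists to arbitrary couplings means passing from coverage functions to submodular functions.

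## 5. Continuous Payments

In this section, all valuations lie in $[0,1]^O$. The domains $V_i$ are otherwise arbitrary. We are given a mechanism $M$ that is truthful in expectation and has payments in $[0,1]$.

The condition on payments does not restrict the outcome rule. Truthfulness implies that an agent's expected payments at two of her bids differ by at most 1. We may therefore charge the expected payment minus its infimum over her bids.

### 5.1 Logistic noise

Let $L$ be a standard logistic variable, so $\Pr[L\le s]=1/(1+e^{-s})$. It has mean zero, and $\mathbf E|L|=2\ln2$. For a scale $\lambda\ge5$ and a threshold $t$, define

$$\phi_t(y)=\Pr[y+\lambda L>t],\qquad c_t=\min_{[-2,2]}\phi_t'>0.$$

**Lemma 5.1.** *If $Y$ takes values in $[-2,2]$ and $\mathbf EY\le w\le2$, then*

$$\phi_t(w)-\mathbf E\,\phi_t(Y)\ \ge\ c_t\Big(w-\mathbf EY-\frac5{4\lambda}\operatorname{Var}Y\Big).$$

*Proof.* We have $\phi_t''=\phi_t'(1-2\phi_t)/\lambda$, so $|\phi_t''|\le\phi_t'/\lambda$. On $[-2,2]$ this gives $\phi_t'\le e^{4/\lambda}c_t\le\frac52c_t$, and hence $|\phi_t''|\le 5c_t/(2\lambda)$. Taylor's theorem yields

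$$\mathbf E\,\phi_t(Y)\le\phi_t(\mathbf EY)+\frac{5c_t}{4\lambda}\operatorname{Var}Y.$$

Finally, $\phi_t(w)-\phi_t(\mathbf EY)\ge c_t(w-\mathbf EY)$. ∎

Our payments depend on the expected utility $W_i(b)$ of agent $i$ at the profile $b$. Sampling $M$ does not reveal this number exactly. However, we only need it with logistic noise added, and that distribution can be sampled exactly. Below, `all k c` runs the coin `c` independently `k` times and returns the conjunction.

```
let rec wait i b =
  mlet e = exponential 1   in
  mlet k = poisson (2 / λ) in
  mlet c = all k (mlet (o, p) = M b in
                  bernoulli ((1 + b_i(o) - p_i) / 2)) in
  if c then munit e
  else mlet e' = wait i b in munit (e + e')

let noisyW i b =
  mlet t = wait i b      in
  mlet e = exponential 1 in
  munit (1 + λ * ln (e / t))
```

**Lemma 5.2.** *The output of `noisyW i b` is distributed as $W_i(b)+\lambda L$. The expected number of calls to $M$ is at most $3/\lambda$.*

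*Proof.* Write $W=W_i(b)\in[-1,1]$. The inner coin has bias $(1+W)/2$. By the Poisson generating function, `c` is true with probability $\beta=e^{(W-1)/\lambda}$.

A geometric sum of exponential variables is exponential, so `wait` returns $X/\beta$ with $X$ standard exponential. The final output is

$$1+\lambda\ln\beta+\lambda\ln(X'/X)=W+\lambda\ln(X'/X),$$

where $X'$ is an independent copy of $X$. The variable $\ln(X'/X)$ is standard logistic. By Wald's identity, the expected number of calls is $2/(\lambda\beta)\le2e^{2/\lambda}/\lambda\le3/\lambda$. ∎

### 5.2 A black-box transformation

Fix an outcome $o_0$. Let $\mathcal F_i$ be the linear span of the functions $o\mapsto v(o)-v(o_0)$, for $v\in V_i$. Define

$$d_i=\max(1,\dim\mathcal F_i),\qquad D=\sum_id_i .$$

We call $D$ the *number of private parameters*. It is at most $n|O|$, and it is at most $nk$ for additive bidders and $k$ goods.

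The Kiefer–Wolfowitz theorem [13] provides a distribution $\pi_i$ on $O$ with

$$\max_o f(o)^2\le d_i\,\mathbf E_{o\sim\pi_i}f(o)^2\qquad\text{for all }f\in\mathcal F_i. \tag{2}$$

This distribution depends only on the domain, and not on $M$.

Given $\eta\in(0,1)$, set $\lambda=5D/\eta$. On a profile $b$, the mechanism $C_\eta(M)$ takes one of two branches.

1. **Insure**, with probability $1-\eta$. Draw an outcome $\omega$ from $M(b)$. Independently draw $z_i$ from `noisyW i b`, and charge agent $i$ the amount $b_i(\omega)-z_i$.

2. **Probe**, with probability $\eta$. Choose agent $i$ with probability $d_i/D$. Draw $o\sim\pi_i$ and a uniform price $q\in[-1,1]$. If $b_i(o)-b_i(o_0)\ge q$, return $o$ and charge her $q$. Otherwise return $o_0$. In both cases, also pay every agent an independent copy of $\lambda L$.

**Theorem 5.1 (Transformation).** *Let $M$ be truthful in expectation, with values and payments in $[0,1]$. Then $C_\eta(M)$ is truthful by lifting. At every profile:*

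1. *its outcome distribution is within total variation distance $\eta$ of that of $M$;*
2. *each payment has expected magnitude at most $9D/\eta$, and its mean is within $2\eta$ of the mean payment in $M$;*
3. *the expected number of calls to $M$ is at most 1.*

*If $M$ is individually rational in expectation, so is $C_\eta(M)$.*

*Proof.* Fix an agent $i$, the other bids, a true valuation $v$, a bid $b$ and a threshold $t$. Put

$$\xi=v-b,\qquad f=\xi-\xi(o_0)\in\mathcal F_i,\qquad \rho=\max_o|f(o)|.$$

We bound the *advantage* of honesty, $\Pr[u(v,v)>t]-\Pr[u(v,b)>t]$, in each branch.

In the first branch, her honest utility is $W(v)+\lambda L$, where $W$ refers to $M$. Her utility from bidding $b$ is $Y+\lambda L$, where $Y=W(b)+\xi(\omega)\in[-2,2]$ is independent of $L$. Now $\mathbf EY$ is her expected utility from bidding $b$ in $M$, so $\mathbf EY\le W(v)$. Also $\operatorname{Var}Y\le\rho^2$. By Lemma 5.1, the advantage in this branch is at least

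$$-\frac{5c_t\rho^2}{4\lambda}=-\frac{\eta\, c_t\rho^2}{4D}.$$

In the second branch, her bid matters only if she is chosen. Given $o$, the two bids lead to different decisions only when $q$ lies between $v(o)-v(o_0)$ and $b(o)-b(o_0)$. The lie then loses $|v(o)-v(o_0)-q|$. Averaged over $q$, this loss is $f(o)^2/4$.

Before noise, both utilities lie in $[-2,2]$, and the honest one is always at least as large. By (2), the advantage in this branch is at least

$$\frac{d_i}{D}\cdot c_t\cdot\frac{\mathbf E_{\pi_i}f^2}{4}\ \ge\ \frac{c_t\rho^2}{4D}.$$

Weighting the two branches by $1-\eta$ and $\eta$ gives a nonnegative total. This proves truthfulness by lifting.

Claim 1 is immediate. Each payment has magnitude at most $2+\lambda|L|$, whose mean is at most $9D/\eta$. The first branch preserves mean payments, and the mean payment in the second lies in $[-1,1]$. This proves Claim 2. Since $D\ge n$, Lemma 5.2 bounds the expected number of calls by $(1-\eta)(1+3n/\lambda)\le1$.

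Finally, expected honest utility is $W(v)$ in the first branch and nonnegative in the second. ∎

Theorem 5.1 has two consequences within the discrete semantics. Round every payment up to a multiple of some $h>0$. If all values are multiples of $h$, this rounds every utility down to a multiple of $h$. That operation is monotone, so the rounded mechanism inhabits (1) exactly. For arbitrary values, it inhabits (1) with the relation weakened to $u_\triangleleft\ge u_\triangleright-h$. The barrier of §4 thus comes from demanding discrete payments, real-valued bids and exact truthfulness together.

### 5.3 Packing problems

In combinatorial auctions, $D$ can be exponentially large. The dependence on $D$ disappears if we ask only to preserve a welfare guarantee.

In a *packing problem*, an outcome is a tuple of bundles $(S_1,\dots,S_n)$, and it stays feasible when any bundle is replaced by $\emptyset$. Agent $i$ values only her own bundle, with $v_i(\emptyset)=0$. A mechanism is *$\alpha$-approximate* if its expected welfare under honest bids is always at least $\alpha$ times the optimum. For $\eta\in(0,1)$, let

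$$g(s)=(1-\eta)s+\eta s^2/2 .$$

**Theorem 5.2 (Packing).** *Consider a packing problem with values in $[0,1]$, where $v\in V_i$ implies $g\circ v\in V_i$. Let $M$ be $\alpha$-approximate and truthful in expectation, with payments in $[0,1]$.*

*Then there is a $(1-\eta)\alpha$-approximate mechanism that is truthful by lifting. It makes at most $1+\eta n$ calls to $M$ in expectation, and each payment has expected magnitude at most $9/\eta$. Individual rationality in expectation is preserved.*

*Proof.* Set $\lambda=5/\eta$. Run $M$ on the bids $g\circ b_i$ to obtain bundles $S_i$. Let $S_i'=S_i$ with probability $g'(b_i(S_i))\in[1-\eta,1]$, and $S_i'=\emptyset$ otherwise. Allocate $S_i'$ and charge $b_i(S_i')-z_i$, where $z_i$ is drawn independently from `noisyW` at the rescaled profile.

Fix an agent with valuation $v$ who bids $b$, and let $S,S'$ be her bundles. Put $\xi=v-b$ and $\sigma^2=\mathbf E\,\xi(S)^2$. Her utility is $Y+\lambda L$, where

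$$Y=W(g\circ b)+\xi(S'),\qquad\operatorname{Var}Y\le\sigma^2.$$

Her honest utility is $W(g\circ v)+\lambda L$. Since $M$ is truthful in expectation and $g$ is quadratic,

$$
\begin{aligned}
W(g\circ v)&\ge W(g\circ b)+\mathbf E\big[g(v(S))-g(b(S))\big]\\
&=W(g\circ b)+\mathbf E\big[g'(b(S))\,\xi(S)\big]+\tfrac\eta2\sigma^2\\
&=\mathbf EY+\tfrac\eta2\sigma^2 .
\end{aligned}
$$

By Lemma 5.1, the advantage of honesty at threshold $t$ is at least $c_t(\eta/2-\eta/4)\sigma^2\ge0$.

Because $s\,g'(s)\ge g(s)$, the expected welfare is at least that of $M$ on the rescaled instance. Because $g(s)\ge(1-\eta)s$, the rescaled optimum is at least $1-\eta$ times the original optimum. The remaining claims follow as in Theorem 5.1. ∎

The class of all monotone valuations with values in $[0,1]$ is closed under $g$. So the theorem applies to the truthful-in-expectation FPTAS for multi-unit auctions of Dobzinski and Dughmi [5], with its VCG payments. For such valuations we obtain an approximation scheme that is truthful by lifting. It runs in fully polynomial expected time, counting real operations and primitive random draws as single steps.

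## 6. Optimal Noise

We now show that the factor $D/\eta$ in Theorem 5.1 is necessary. Take $n,m\ge1$. The outcomes are a default outcome $0$ and $m$ pairs $\{j^+,j^-\}$. Every agent has domain $[0,1]^O$, so $D=2nm$.

The mechanism $M^*$ considers $m+1$ lotteries: the default outcome, and the uniform lottery on each pair. It selects one that maximizes expected reported welfare, with ties favoring the default. With VCG payments, it is truthful in expectation and has payments in $[0,1]$. For $n=m=1$ it is `choose`.

**Theorem 6.1 (Lower bound).** *Let $\eta\in(0,1)$. Suppose $M$ is truthful by lifting, and its outcome distribution is within total variation distance $\eta$ of that of $M^*$ at every profile. Then there are an agent and a profile at which her payment $P$ satisfies*

$$\Pr[P\in J]\le2\eta+\frac{20\,\eta\,(\ell+1)}{D}$$

*for every interval $J$ of length $\ell$. In particular, if $\eta\le1/8$ then*

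$$\mathbf E|P|\ge\frac{D}{320\,\eta}-\frac14 .$$

The proof first finds an agent with very little influence on which member of some pair is returned. It then shows that, unless her payment is widely spread, she would lie in order to gamble on that pair.

*Proof.* **Finding an agent with little influence.** Let $y_j=\mathbf 1_{j^+}-\mathbf 1_{j^-}$. For $\theta\in\{0,\dots,n\}^m$, consider the profile where agent $i$ bids

$$\tfrac12\mathbf 1_O+\tfrac12\sum_j\sigma_{ij}\,y_j,\qquad \sigma_{ij}=\begin{cases}+1& i\le\theta_j,\\-1& i>\theta_j.\end{cases}$$

All lotteries tie, so $M^*$ returns the default. The outcome distribution $x(\theta)$ of $M$ therefore satisfies $\sum_j|y_j\cdot x(\theta)|\le\eta$. Averaging over $\theta$, there are $j$ and $\theta_{-j}$ such that $G(r)=y_j\cdot x(r,\theta_{-j})$ satisfies

$$\frac1{n+1}\sum_{r=0}^n|G(r)|\le\frac\eta m .$$

Choose $i\in\{1,\dots,n\}$ to minimize $\kappa=G(i)-G(i-1)$. If $\kappa\ge0$, then $|G(r)|+|G(n-r)|\ge\kappa|n-2r|$. The average of $|n-2r|$ over $r$ is at least $n/2$. Hence, whatever the sign of $\kappa$,

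$$\kappa\le\frac{4\eta}{nm}=\frac{8\eta}{D}.$$

The profiles with $\theta_j=i$ and $\theta_j=i-1$ differ only in agent $i$'s bid. Fix the other bids accordingly. Write her two bids as $a^\pm=a\pm y_j/2$, and define

$$a'=a+\gamma(\mathbf 1_{j^+}+\mathbf 1_{j^-}),\qquad\gamma=\frac{\eta}{2D}.$$

Let $H$ be the event that the outcome lies in pair $j$. The mechanism $M^*$ selects the default at $a$ and pair $j$ at $a'$. Thus, under $M$,

$$\Pr\nolimits_a[H]\le\eta,\qquad\Pr\nolimits_{a'}[H]\ge1-\eta.$$

We prove the theorem at the bid $a'$.

**Testing with a convex utility.** Let $I$ be the interval $\frac12-J$, extended by $\frac12$ at each end. Choose $\phi$ whose derivative is $0$ to the left of $I$, is $1$ to the right of $I$, and rises linearly across $I$. The second difference

$$\Delta(s)=\phi(s+\tfrac12)+\phi(s-\tfrac12)-2\phi(s)$$

lies between $0$ and $\frac1{4(\ell+1)}$, and it equals the upper bound on $\frac12-J$.

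Write $\Phi(v,b)=\mathbf E\,\phi(u(v,b))$. The valuations $a^+$, $a^-$ and $a$ agree outside pair $j$, and $a$ equals $\frac12$ on that pair. So for every bid $b$,

$$\Phi(a^+,b)+\Phi(a^-,b)=2\Phi(a,b)+\Gamma(b),\qquad \Gamma(b)=\mathbf E_b\big[\mathbf 1_H\,\Delta(\tfrac12-P)\big]. \tag{3}$$

Let $R(v,b)=\mathbf E\,u(v,v)-\mathbf E\,u(v,b)\ge0$. Both $\phi$ and $s\mapsto s-\phi(s)$ are nondecreasing, so truthfulness by lifting gives

$$0\le\Phi(v,v)-\Phi(v,b)\le R(v,b).$$

Moreover, $R(v,b)\le R(v,b)+R(b,v)=(v-b)\cdot(x(v)-x(b))$. It follows that

$$R(a^+,a)+R(a^-,a)\le\tfrac12\,y_j\cdot\big(x(a^+)-x(a^-)\big)=\kappa/2 .$$

Therefore

$$\sum_\pm\Phi(a^\pm,a')\ \le\ \sum_\pm\Phi(a^\pm,a^\pm)\ \le\ \sum_\pm\Phi(a^\pm,a)+\kappa/2. \tag{4}$$

Since $\phi$ is nondecreasing and 1-Lipschitz, we also have

$$\Phi(a,a')\ \ge\ \Phi(a',a')-\gamma\ \ge\ \Phi(a',a)-\gamma\ \ge\ \Phi(a,a)-\gamma. \tag{5}$$

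Combining (3), (4) and (5) gives

$$\Gamma(a')\le\Gamma(a)+\kappa/2+2\gamma\le\Gamma(a)+5\eta/D .$$

By the bounds on $\Delta$,

$$\Pr\nolimits_{a'}[H,\ P\in J]\ \le\ 4(\ell+1)\,\Gamma(a')\ \le\ \eta+\frac{20\,\eta\,(\ell+1)}{D}.$$

Adding $\Pr_{a'}[\neg H]\le\eta$ proves the first claim.

For the second, let $\ell=D/(80\eta)-1$. There is nothing to prove if $\ell<0$. Otherwise, $P$ lies in $[-\ell/2,\ell/2]$ with probability at most $1/2$, so $\mathbf E|P|\ge\ell/4$. ∎

## 7. Related Work

**Verification of mechanisms.** Type (1) comes from Barthe et al. [1], who build on the approximate liftings of [3]. Later work applies HOARe² to Bayesian incentive compatibility [2]. The system can also reason about expectations directly, for instance through linearity. Our negative results concern type (1) and do not exclude such proofs.

**Truthfulness and risk.** Hoefer, Kesselheim and Vöcking [12] study truthfulness in stochastic dominance with payments, so the solution concept is not ours. They show that it implements the same rules as truthfulness in expectation on binary single-parameter domains. They also adapt the meta-rounding method of Lavi and Swamy [14], losing a logarithmic factor. Theorem 5.2 loses only a factor $1-\eta$ and is not tied to meta-rounding. It does require bounded values and allows large payments of either sign, so we do not claim that it subsumes their result.

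Dughmi and Peres [7] insure agents so that truthfulness in expectation extends to all concave utilities, using a transformation related to that of Eső and Futó [9]. Our first branch is their payment rule with noise added. They leave open whether a generic transformation exists when expected utilities can only be sampled. Theorem 5.1 gives one for bounded values and payments, at the cost of an $\eta$ change in outcomes. It covers all nondecreasing utilities whose expectations exist.

**Dominance through noise.** Pomatto, Strack and Tamuz [17] show that independent noise can turn a strict inequality of means into stochastic dominance. They apply this to strictly incentive compatible Bayesian mechanisms on finite type spaces. This is the closest precursor of Theorem 5.1. Mu et al. [15] quantify the noise for given gambles through the logarithmic derivative of its density, and Lemma 5.1 uses their idea. Our setting adds weak incentives, a continuum of arbitrarily small lies, and access by sampling only. The lower bound covers arbitrary redesigns of the payments, including noise that depends on bids and outcomes.

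**Techniques.** The probe uses the random price of Becker, DeGroot and Marschak [4]. Mixing in a strictly truthful mechanism to absorb small gains from lying appears in Nissim, Smorodinsky and Tennenholtz [16], and quadratic penalties for lies are studied by Fiat et al. [10]. The Poisson coin in Lemma 5.2 is a standard Bernoulli factory, used in mechanism design by Dughmi et al. [6]. Lemma 4.1 is analogous to Gibbard's locality conditions for randomized voting rules [11], and the easy direction of Theorem 4.2 is Edmonds' greedy theorem [8]. We are not aware of earlier versions of the substitutes theorem, of the resulting separation between discrete and continuous payments, or of the $\Theta(D/\eta)$ bound.

## 8. Future Directions

Our proof of Theorem 5.1 lets a surplus in one random branch pay for a deficit in another. The rule for `bind` has no way to record such a surplus. A graded monad that tracks it could turn our semantic argument into a typing derivation.

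Two quantitative questions also remain. When values lie on a grid of mesh $h$, discrete payments suffice, and we do not know how the number of distinct prices must grow as $h\to0$. It would also be useful to know whether the welfare guarantee of Theorem 5.2 can be reached when every realized payment must lie between zero and the agent's value.
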